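# Pricing Integer Optima with Few Fractional Rows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a pure integer program with $m$ equations, integer coefficients of absolute value at most $\Delta$, arbitrary bounds on the variables, and a linear or separable convex objective. We show that every optimal solution satisfies complementary slackness exactly when each column $a$ is priced by a suitable linear combination of fractional parts $\{\mu\cdot a+\alpha\}$. The number of terms is polynomial in $m$ and $\log 2\Delta$, whatever the number of variables, right-hand side, bounds and costs. For a linear objective, the integer optimum therefore solves a linear program with this many additional equations. The prices depend on the solution, and they do not certify its optimality. At least $m\lfloor\log_2\Delta\rfloor-1$ terms can be necessary. The proof rests on a theorem about cost functions on finite Abelian groups.

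## INTRODUCTION

We consider the integer program

$$\min \sum_{j=1}^n f_j(x_j),\qquad Ax=b,\qquad x_j\in I_j. \tag{1}$$

Here $A$ is an $m\times n$ integer matrix with columns $a_j$ and entries of absolute value at most $\Delta$, where $\Delta\ge1$ is an integer. Each $I_j$ is a finite or infinite interval of integers, and $f_j$ is convex on $I_j$. The main case is $f_j(x)=c_jx$ with $I_j=\{0,1\}$.

An optimal solution of a linear program is explained by prices. Each column receives a value, and each variable is then at its best level when considered alone. Accordingly, we say that a function $\pi$ *prices* a solution $y$ of (1) if

$$y_j \text{ minimizes } f_j(x)-\pi(a_j)\,x \text{ over } I_j,\qquad j=1,\dots,n. \tag{2}$$

For an integer program, linear functions $\pi$ usually fail. Gomory [8] showed that the failure is small in his asymptotic case, where there are no upper bounds and $b$ lies deep in the cone of an optimal basis $B$. Some optimal solution then violates the linear programming prices in at most $\log_2|\det B|$ variables. His argument does not cover zero-one variables with a general right-hand side. There, even with one equation, every linear price can fail on about $\sqrt\Delta$ variables (see the Appendix).

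The group characters that Gomory used to produce cutting planes turn out to repair the failure completely. Our main result, Theorem 4, is that every optimal solution of (1) is priced by a function

$$\pi(a)=\sum_{k=1}^K\lambda_k\{\mu_k\cdot a+\alpha_k\},\qquad K\le c_0\,(m\log_2 2\Delta)^{c_0}. \tag{3}$$

Braces denote the fractional part, and $c_0$ is an absolute constant. There is no condition on $b$, no variable is excepted, and the fractional parts are not nested.

The paper has three parts. Section 1 introduces the functions from which prices are built. Sections 2A–2C improve a price function at one scale of cost. Section 2D passes through all scales and obtains exact prices for any cost function on a group that is nonnegative on short relations. Section 3A shows that optimality gives this property once a few elements are removed. Section 3B proves the main result, and Section 3C gives a lower bound on $K$.

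Prices for integer programs go back to Gomory and Baumol [9], who priced cutting planes as artificial goods. The duality theories of Wolsey [14] and of Blair and Jeroslow [2] certify optimality, but they allow nested roundings and give no bound like (3). O'Neill et al. [12] obtain supporting prices by adding one equation for each integer variable.

The closest quantitative results known to us concern proximity, for linear objectives. By Eisenbrand and Weismantel [7], some optimal solution violates the linear programming prices in at most $m(2m\Delta+1)^m$ variables. For knapsack problems, only about $\sqrt\Delta$ distinct weights are affected [5, 10]. Correcting these columns one at a time takes a number of terms polynomial in $\Delta$ and exponential in $m$. Paat, Schlöter and Weismantel [13] study the different task of replacing integrality by few integrality constraints, with bounds polynomial in the largest minor. Recent algorithms for fixed $m$ also use auxiliary coordinates and rows [6].

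Several tools are borrowed. These are dissociated sets of characters, as in Chang [4]; the positivity argument familiar from van der Corput sets [11, Chapter 2]; and sparsification by sampling, as in [3]. Enlarging the group is reminiscent of Bell and Shapiro [1]. The proofs quote only the minimax theorem, Carathéodory's theorem and Hoeffding's inequality.

## 1. WAVES AND CHAINS

### A. Waves

Let $G$ be an Abelian group of order $D$. Let $L$ be the least integer with $L\ge\log_2D$ and $L\ge L_0$, where $L_0$ is an absolute constant large enough for the numerical inequalities below. Put

$$\delta=L^{-10},\qquad M=L^{30},\qquad \gamma=L^{-34},\qquad w=2L^{64}.$$

For $x\in\mathbb R/\mathbb Z$, let $\|x\|$ be its distance from $0$. Let $\langle x\rangle$ be its representative in $(-\frac12,\frac12)$, with the convention $\langle\frac12\rangle=0$, so that $\langle\cdot\rangle$ is odd. Put $Q(x)=1-\cos2\pi x$. We use

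$$Q(x)\ge8\|x\|^2,\qquad |2\pi x-\sin 2\pi x|\le42|x|^3\quad(x\text{ real}). \tag{4}$$

A *character* is a homomorphism $\chi:G\to\mathbb R/\mathbb Z$. A *wave* is a function $g\mapsto\{\chi(g)+\alpha\}$. A real function on $G$ has *size* at most $K$ if it is a linear combination of $K$ waves.

Constants have size at most one. The indicator of an arc $[\alpha,\alpha')$ is $\{x-\alpha'\}-\{x-\alpha\}+\alpha'-\alpha$. Since $\chi$ takes finitely many values, any arc or single point can be replaced by a half-open arc. Hence $\sigma(\chi)$ has size $O(k)$ if $\sigma$ is a step function with $k$ pieces, and $\langle\chi\rangle$ has size $O(1)$.

A sequence of characters is *dissociated* if its subset sums are distinct. It then has at most $\log_2D$ terms, by the count used in Theorem 1 of [8]. A character can be appended to a dissociated sequence unless it is a *signed sum* of its terms, that is, a combination with coefficients $0,\pm1$.

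### B. Chains

Let $\Theta$ be the set of multiples of $1/w$ in $[-\frac12,\frac12)$. A *chain* on $U\subset G$ consists of dissociated characters $\psi_1,\dots,\psi_k$ and real functions $u_1,\dots,u_k$ on $U$ such that

$$|u_i|\le\delta,\qquad u_i\equiv\psi_i+\sum_{l<i}\theta_{il}u_l \pmod 1,\qquad \theta_{il}\in\Theta. \tag{5}$$

Thus $k\le L$. A chain restricts to a chain on any subset of $U$. If $\theta\in[-\frac12,\frac12]^k$, then $|\theta\cdot u|\le L^{-9}/2$.

**LEMMA 1.** *The following hold for a chain on $U$.*

(a) *For every $\lambda\in\mathbb R^k$ there are a character $\psi$ and $\theta\in[-\frac12,\frac12)^k$ with $\lambda\cdot u\equiv\psi+\theta\cdot u \pmod 1$. If $w\lambda$ is integer, we can take $\theta\in\Theta^k$.*

(b) *Let $t=\psi+\theta\cdot u$, where $\psi$ is a signed sum of the $\psi_i$ and $\theta\in\Theta^k$. Then on $U$ we have $\|t\|\le L^{-8}$ and $\langle t\rangle=\lambda\cdot u$, with all $|\lambda_i|\le L$.*

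(c) *Each $u_i$ is the restriction of an odd function $\tilde u_i$ on $G$ of size $O(L)$ with $|\tilde u_i|\le L$.*

*Proof.* (a) For $i=k,\dots,1$ in turn, write the current coefficient of $u_i$ as an integer $n_i$ plus a number in $[-\frac12,\frac12)$. Replace $n_iu_i$ by means of (5).

(b) Substitute $\psi_i\equiv u_i-\sum_{l<i}\theta_{il}u_l$. This gives $t\equiv\lambda\cdot u$ with $|\lambda_i|\le L$. Since $|\lambda\cdot u|\le L^2\delta<\frac12$, it equals $\langle t\rangle$.

(c) On $U$ we have $\langle\psi_i\rangle=u_i-\sum_{l<i}\theta_{il}u_l$, which is at most $L\delta$ in absolute value. Solving this triangular system gives $u_i=\sum_l(n_l+\vartheta_l)\langle\psi_l\rangle$, with $n_l$ integer and $|\vartheta_l|\le\frac12$. Then $|\sum_l n_l\langle\psi_l\rangle|\le\delta+L^2\delta<\frac12$ on $U$. So we may take

$$\tilde u_i=\Big\langle\sum_l n_l\psi_l\Big\rangle+\sum_l\vartheta_l\langle\psi_l\rangle.\qquad∎$$

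With a chain we associate the set $X$ of functions

$$t=\psi+\theta\cdot u:\ U\to\mathbb R/\mathbb Z,\qquad \psi\text{ a character},\quad\theta\in\Theta^k.$$

For each $t\in X$ we fix one representation $(\psi_t,\theta_t)$. By Lemma 1(a), $X$ is a group. Its order satisfies $|X|\le2^Lw^L\le e^{L^2-3}$.

For a vector $p\ge0$ indexed by $U$, write $|p|=\sum_hp_h$ and $p\cdot\phi=\sum_hp_h\phi(h)$. A nonnegative integer vector $z$ is an *$X$-relation* if $z\cdot t=0$ in $\mathbb R/\mathbb Z$ for all $t\in X$. Since $X$ contains all characters and all the $u_i/w$, an $X$-relation with $|z|\le w$ satisfies

$$\sum_hz_h\,h=0\ \text{ in }G,\qquad z\cdot u_i=0\ \text{ in }\mathbb R\quad(i=1,\dots,k). \tag{6}$$

We also need a substitute for the sine that is exactly linear near zero.

**LEMMA 2.** *For each $t\in X$ there is an odd function $\phi_t$ on $G$, of size $O(L^9)$ and with $|\phi_t|\le4L^2$, such that on $U$*

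$$|\phi_t-\sin2\pi t|\le \frac{Q(t)}{10L^2},\qquad\text{and}\qquad \phi_t=2\pi\langle t\rangle\ \text{ wherever }\|t\|\le\delta.$$

*Proof.* Choose an odd step function $\sigma$ with $O(L^9)$ pieces that vanishes for $\|x\|\le L^{-3}$ and satisfies $|2\pi\langle x\rangle+\sigma(x)-\sin2\pi x|\le L^{-9}$ elsewhere. Put

$$\phi_t=2\pi\langle\psi_t\rangle+\sigma(\psi_t)+2\pi\,\theta_t\cdot\tilde u.$$

The bounds on size and magnitude follow from Lemma 1(c).

Consider a point of $U$ with $\|\psi_t\|\le L^{-3}$. This includes every point with $\|t\|\le\delta$. Here $\phi_t=2\pi\langle t\rangle$ and $\|t\|\le2L^{-3}$, so by (4) the error is at most $11L^{-3}Q(t)$. At any other point of $U$ the error is at most $8L^{-9}$, while $Q(t)\ge2L^{-6}$. ∎

## 2. PRICES ON A FINITE GROUP

### A. Separating the Elements That Have Slack

In Sections 2A and 2B we fix a chain on $U$, its group $X$, and a function $r\ge-1$ on $U$. One should think of $r$ as the present reduced cost.

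The next lemma changes the price so that all elements outside a set $C$ acquire a large positive reduced cost. It also shows that any combination on which the functions defining $C$ nearly vanish can be completed cheaply to a relation.

**LEMMA 3.** *There are a nonempty set $S\subset X$ and an odd function $\pi_1$ on $G$, of size $O(L^{75})$ and with $|\pi_1|\le4L^2M$, with the following properties. Let*

$$C=\{h\in U:\ \|t(h)\|\le\delta\text{ for all }t\in S\}.$$

(i) *$r-\pi_1\ge-3$ on $C$, and $r-\pi_1\ge L^6/20$ on $U\setminus C$.*

(ii) *On $C$, $\pi_1=\sum_{t\in S}\nu_t\langle t\rangle$ with $\sum|\nu_t|\le2\pi M$.*

(iii) *If $z\ge0$ is an integer vector on $U$ and $\|z\cdot t\|\le\frac1{20}$ for all $t\in S$, then there is an integer $z'\ge0$ such that $z+z'$ is an $X$-relation and $z'\cdot(r+2)\le M/5$.*

*Proof.* For a vector $\rho\ge0$ on $U$ put

$$E_\rho(t)=\rho\cdot Q(t),\qquad S_\rho=\{t\in X:E_\rho(t)<L^2\},\qquad \beta(\rho)=\max_{t\in S_\rho}|\rho\cdot\phi_t|,$$

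$$\Phi(\rho)=\rho\cdot(r+2)+M\beta(\rho)+\frac{M}{10L^2}\ln\sum_{t\in X}e^{-E_\rho(t)/L^2}.$$

All three terms are nonnegative, and the first is at least $|\rho|$. The function $\beta$ is lower semicontinuous, because each condition $E_\rho(t)<L^2$ is open. So $\Phi$ has a minimizer $\rho$. Write $E=E_\rho$ and $S=S_\rho$. From $\Phi(\rho)\le\Phi(0)\le M/10$ we get

$$\rho\cdot(r+2)\le M/10,\qquad\beta(\rho)\le1/10. \tag{7}$$

*Construction of $\pi_1$.* Let $\omega$ be the probability distribution on $X$ proportional to $e^{-E(t)/L^2}$, and put $q(h)=\sum_t\omega(t)Q(t(h))$. For $p\ge0$ and $\varepsilon>0$ we have $S_{\rho+\varepsilon p}\subset S$. Therefore

$$\beta(\rho+\varepsilon p)\le\beta(\rho)+\varepsilon\max_{t\in S}|p\cdot\phi_t|.$$

Use this in $\Phi(\rho+\varepsilon p)\ge\Phi(\rho)$, divide by $\varepsilon$, and let $\varepsilon\to0$. The result is

$$p\cdot(r+2)+M\max_{t\in S}|p\cdot\phi_t|\ \ge\ \frac{M}{10L^4}\,p\cdot q\qquad\text{for all }p\ge0.$$

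By the minimax theorem, some $\phi$ in the convex hull of the functions $\pm\phi_t$, $t\in S$, satisfies

$$r+2-M\phi\ge \frac{M}{10L^4}\,q\quad\text{on }U. \tag{8}$$

Let $\pi_1$ be $M$ times the average of $L^{66}$ independent samples from this convex combination. By Hoeffding's inequality, $|\pi_1(h)-M\phi(h)|>1$ has probability at most $2e^{-L^2/32}<1/D$ for each $h$. Fix a sample for which this happens at no $h$. Lemma 2 gives (ii) and the bounds on size and magnitude.

*Proof of* (i). The first assertion follows from (8). Now let $h\in U\setminus C$, and take $t_0\in S$ with $\|t_0(h)\|>\delta$. For every $t\in X$,

$$E(t+t_0)+E(t-t_0)\le2E(t)+2E(t_0),$$

since $Q$ satisfies the same inequality. So $\omega(t\pm t_0)\ge\omega(t)/e$ for at least one sign. For either sign we have, at $h$,

$$Q(t_0)\le2Q(t)+2Q(t\pm t_0).$$

Choose the good sign, multiply by $\omega(t)$, and sum over $t$. This gives

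$$8\delta^2\le Q(t_0(h))\le(2+4e)\,q(h)\le13\,q(h).$$

By (8), $r(h)-\pi_1(h)\ge 8L^6/130-3\ge L^6/20$.

*Proof of* (iii). Let the $z'_h$ be independent Poisson variables with means $\rho_h$. Put $s(t)=\rho\cdot\sin2\pi t$ and $Z=\sum_te^{-E(t)}\ge1$. For any integer $\zeta\ge0$, orthogonality on the group $X$ gives

$$P(\zeta):=\Pr(\zeta+z'\text{ is an }X\text{-relation})=\frac1{|X|}\sum_{t\in X}e^{-E(t)}\cos\big(s(t)+2\pi\,\zeta\cdot t\big)\le\frac Z{|X|}.$$

For $t\in S$, Lemma 2 and (7) give $|s(t)|\le\frac15$. Thus, when $\zeta=z$, the cosine exceeds $0.8$ for $t\in S$. The terms with $t\notin S$ have total weight at most $|X|e^{-L^2}\le e^{-3}$. It follows that $P(z)\ge Z/(2|X|)$.

Now condition on the event that $z+z'$ is an $X$-relation. For Poisson variables, the conditional mean of $z'_h$ is $\rho_hP(z+e_h)/P(z)$, where $e_h$ is a unit vector. This is at most $2\rho_h$. By (7), the conditional mean of $z'\cdot(r+2)$ is at most $M/5$. ∎

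### B. Accurate Linear Prices

Property (iii) allows us to round a fractional combination and then complete it. This yields a far more accurate price wherever the functions in $S$ are small.

**LEMMA 4.** *Suppose $z\cdot r\ge0$ for every $X$-relation with $|z|\le w$, and let $S$ be as in Lemma 3. Let $C'\subset U$ be a set on which $\|t\|\le L^{-8}$ for all $t\in S$, and on which these $\langle t\rangle$ span a space of dimension at most $L$. Then there is a function*

$$\ell=\sum_{t\in S}\nu_t\langle t\rangle,\qquad\sum|\nu_t|\le40M,$$

*with $r-\ell\ge-\gamma$ on $C'$.*

*Proof.* Otherwise the minimax theorem gives a vector $p\ge0$ on $C'$ with

$$p\cdot r+\gamma|p|+40M\max_{t\in S}|p\cdot\langle t\rangle|<0.$$

By Carathéodory's theorem we can reduce $p$ to at most $L+2$ nonzero components while preserving $p\cdot r$, $|p|$ and all the $p\cdot\langle t\rangle$. Scale $p$ so that the last two terms in the display add up to $M$. Then

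$$p\cdot r<-M,\qquad|p|\le L^{64},\qquad|p\cdot\langle t\rangle|\le\tfrac1{40}\quad(t\in S).$$

Let $z=\lfloor p\rfloor$. For $t\in S$ we have $\|z\cdot t\|\le\frac1{40}+(L+2)L^{-8}\le\frac1{20}$. Since $r\ge-1$, we also have $z\cdot r<-M+L+2$.

Take $z'$ from Lemma 3(iii). Both $|z'|$ and $z'\cdot r$ are at most $M/5$. So $z+z'$ is an $X$-relation of length at most $w$ and negative cost, a contradiction. ∎

### C. Reducing the Magnitude of a Price

The correction from Lemma 4 may be large enough to destroy the slack gained in Lemma 3. We therefore truncate it. An exact truncation need not have small size, but the following approximate one does.

**LEMMA 5.** *Given a chain on $C$, let $\ell$ be a linear combination of the $u_i$ with $|\ell|\le50L^{20}$ on $C$. There is an odd function $\pi_2$ on $G$, of size $O(L^2)$ and with $|\pi_2|\le L^5$, such that at each point of $C$ either $\pi_2=\ell$, or $\pi_2$ has the sign of $\ell$ and*

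$$4\le|\pi_2|\le|\ell|-4.$$

*Proof.* Put $R=L^9/100$ and $T_i=L^3R^i$ for $i=0,1,2$. Then $|\ell|\le T_2/3$. By Lemma 1(a) we can write $\ell/T_i\equiv\chi_i+\theta^{(i)}\cdot u\pmod1$, with $\chi_i$ a character and $|\theta^{(i)}\cdot u|\le1/(200R)$. At a point of $C$ where $|\ell|\le T_i/3$, this becomes the equality

$$\ell/T_i=\langle\chi_i\rangle+\theta^{(i)}\cdot u. \tag{9}$$

For $i=1,2$, let $s_i$ be the sign of $\langle\chi_i\rangle$ if $\|\chi_i\|>1/(4R)$, and $0$ otherwise. By (9), at a point where $|\ell|\le T_i/3$,

$$\text{either}\quad s_i=\operatorname{sgn}\ell,\ \ |\ell|\ge0.24\,T_{i-1},\qquad\text{or}\quad s_i=0,\ \ |\ell|\le T_{i-1}/3. \tag{10}$$

Choose an odd step function $\sigma_0$ with a bounded number of pieces that vanishes for $\|x\|\le\frac1{16}$ and satisfies $0.025\le x+\sigma_0(x)\le0.035$ for $\frac1{16}<x<\frac12$. Put

$$s_0=\langle\chi_0\rangle+\sigma_0(\chi_0)+\theta^{(0)}\cdot\tilde u,\qquad\pi_2=T_0\big(s_0+\tfrac18s_1+\tfrac12s_2\big).$$

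This function is odd and has the stated size and magnitude. On $C$ we have $|s_0|\le0.07$. By (9) and (10), each point of $C$ falls under one of four cases.

1. $s_2\ne0$. Then $\pi_2\operatorname{sgn}\ell\in[0.3T_0,\,0.7T_0]$ and $|\ell|\ge T_0$.
2. $s_2=0$ and $s_1\ne0$. Then $\pi_2\operatorname{sgn}\ell\in[0.05T_0,\,0.2T_0]$ and $|\ell|\ge0.24T_0$.
3. $s_2=s_1=0$ and $\|\chi_0\|>\frac1{16}$. Then $\pi_2\operatorname{sgn}\ell\in[0.02T_0,\,0.04T_0]$ and $|\ell|\ge0.06T_0$.
4. $s_2=s_1=0$ and $\|\chi_0\|\le\frac1{16}$. Then $\pi_2=\ell$.

Since $0.02T_0\ge4$, the lemma follows. ∎

### D. Passing Through All Scales

Let $d$ be a real function on $V\subset G$. Call $d$ *$w$-valid* if $z\cdot d\ge0$ for every integer $z\ge0$ on $V$ with $|z|\le w$ and $\sum_hz_hh=0$.

**THEOREM 1.** *If $d$ is $w$-valid, where $w=2L^{64}$, then there is an odd function $\pi$ on $G$ of size $O(L^{76})$ with $\pi\le d$ on $V$.*

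The values of $d$ may lie on arbitrarily many scales. The point of the proof is that at most $L$ scales call for new waves.

*Proof.* A *state* consists of a set $U\subset V$, a chain on $U$, an odd function $\pi$ on $G$ and a number $\tau>0$, such that:

(A) on $U$, $\pi$ is a linear combination of the $u_i$;

(B) $d-\pi\ge-\tau$ on $U$;

(C) $d-\pi\ge\tau/\gamma$ on $V\setminus U$.

We start with $U=V$, the empty chain, $\pi=0$, and $\tau$ large. If $U$ is ever empty, we are done. Otherwise we construct a new state with $\gamma\tau$ in place of $\tau$. The extension $\tilde u_i$ is chosen once, when $u_i$ joins the chain.

Put $r=(d-\pi)/\tau$. Then $r\ge-1$ on $U$ and $r\ge L^{34}$ on $V\setminus U$. By (A) and (6), an $X$-relation with $|z|\le w$ has $z\cdot r=z\cdot d/\tau\ge0$. Take $S$, $C$ and $\pi_1$ from Lemma 3.

It is enough to find a set $U'\subset U$, an extension of the chain on $U'$, and an odd function $\pi'$ that is a linear combination of the extended chain on $U'$, with

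$$r-\pi'\ge-\gamma\ \text{ on }U',\qquad r-\pi'\ge1\ \text{ on }V\setminus U'. \tag{11}$$

The new price is then $\pi+\tau\pi'$.

*Case 1: every $\psi_t$, $t\in S$, is a signed sum of the chain's characters.* By Lemma 1(b), Lemma 4 applies with $C'=U$. It gives $\ell=\lambda\cdot u$ with $|\lambda_i|\le40ML$. Take $U'=U$ and $\pi'=\lambda\cdot\tilde u$. Since $|\pi'|\le40L^{33}$ on $G$, (11) holds.

*Case 2: some $\psi_t$, $t\in S$, is not such a sum.* Restrict the chain to $C$. As long as some $\psi_t$, $t\in S$, is not a signed sum of the present characters, append it together with the function $\langle t\rangle$. Condition (5) holds because $\|t\|\le\delta$ on $C$. The chain grows by at least one term.

By Lemma 1(b), every $\langle t\rangle$, $t\in S$, is now a linear combination of the chain on $C$. So Lemma 4, for the original $U$ and $X$, applies with $C'=C$ and gives a function $\ell$. By Lemma 3(ii), $\ell_1=\ell-\pi_1$ is a linear combination of the chain on $C$, and there

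$$|\ell_1|\le(40+2\pi)M\delta\le50L^{20}.$$

Apply Lemma 5 to $\ell_1$, and put

$$\pi'=\pi_1+\pi_2,\qquad U'=\{h\in C:\ \pi_2(h)=\ell_1(h)\}.$$

We check (11).

- On $U'$ we have $\pi'=\ell$, so $r-\pi'\ge-\gamma$.
- On $C\setminus U'$, where $\ell_1>0$, we have $r-\pi'=(r-\ell)+(\ell_1-\pi_2)\ge4-\gamma$.
- On $C\setminus U'$, where $\ell_1<0$, we have $r-\pi'=(r-\pi_1)-\pi_2\ge-3+4$.
- On $U\setminus C$ we have $r-\pi'\ge L^6/20-L^5\ge1$.
- On $V\setminus U$ we have $r-\pi'\ge L^{34}-4L^{32}-L^5\ge1$.

Repeat this construction. A chain has at most $L$ terms, so Case 2 occurs at most $L$ times. Each occurrence introduces $O(L^{75})$ waves, including those of the new $\tilde u_i$. Case 1 introduces none. Hence all the prices lie in the span of one set of $O(L^{76})$ waves.

Each increment is at most $L^{34}\tau$ in absolute value, and $\tau$ decreases geometrically. The prices therefore converge to an odd function in that span. By (B) and (C), the limit is at most $d$ on $V$. ∎

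## 3. PRICES FOR INTEGER PROGRAMS

### A. Removing the Restriction on Repeated Moves

In a zero-one problem each available move can be made only once. Optimality then gives less than $w$-validity. Call $d$ *set-valid* if $\sum_{h\in P}d(h)\ge0$ for every set $P\subset V$ with sum zero. The following lemma closes the gap between the two notions.

**LEMMA 6.** *Let $N=4000(wL)^7$. For $i=1,\dots,N$, let $(g_{i,k})_{k\in\mathbb Z/w}$ be a sequence in $G$ with sum zero. Then there are a nonempty set $I\subset\{1,\dots,N\}$ and shifts $s_i\in\mathbb Z/w$ such that*

$$\sum_{i\in I}g_{i,k+s_i}=0\qquad\text{for every }k.$$

*Proof.* Put $\Lambda=wL$ and $\varepsilon=1/(42\Lambda^2)$. The group $H=G^w$ has order at most $2^\Lambda$. Let $x_{i,s}\in H$ be the $i$th sequence shifted by $s$. Then $\sum_sx_{i,s}=0$.

Call a character $\chi$ of $H$ *small at $i$* if $\|\chi(x_{i,s})\|\le\varepsilon$ for all $s$. Choose a dissociated sequence $\Psi$ of characters, as long as possible, subject to the following condition: the set $I_0$ of indices at which all its members are small has at least $N-|\Psi|N/(2\Lambda)$ elements. Then $|I_0|\ge N/2$. By maximality, a character that is small at all but at most $N/(2\Lambda)$ indices of $I_0$ is a signed sum of $\Psi$.

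Independently for each $i\in I_0$, omit $i$ with probability $\frac12$, and otherwise choose a uniform shift $s_i$. The chosen $x_{i,s_i}$ have sum zero with probability

$$\frac1{|H|}\sum_\chi\prod_{i\in I_0}F_i(\chi),\qquad F_i(\chi)=\frac1w\sum_s\frac{1+e^{2\pi\mathrm i\chi(x_{i,s})}}2. \tag{12}$$

Put $\eta_i=w^{-1}\sum_s\|\chi(x_{i,s})\|^2$. Since $|\cos\pi x|\le1-4\|x\|^2$, we have $|F_i|\le e^{-4\eta_i}$. So if $\sum_{I_0}\eta_i\ge\Lambda$, the product has absolute value at most $e^{-4\Lambda}$.

Suppose instead that $\sum_{I_0}\eta_i<\Lambda$. Then $\chi$ fails to be small at no more than $w\Lambda/\varepsilon^2\le N/(2\Lambda)$ indices of $I_0$. So $\chi$ is a signed sum of $\Psi$, and $\|\chi(x_{i,s})\|\le\Lambda\varepsilon$ for all $i\in I_0$ and all $s$. The number $\sum_s\langle\chi(x_{i,s})\rangle$ is an integer of absolute value less than one, so it is zero. By (4),

$$|\operatorname{Im}F_i|\le21\Lambda\varepsilon\eta_i,\qquad\operatorname{Re}F_i\ge\tfrac12.$$

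The argument of the product is thus at most $42\Lambda^2\varepsilon=1$ in absolute value, and its real part is positive.

The zero character contributes $1$ to the sum. Hence (12) is at least $2^{-\Lambda}(1-2^\Lambda e^{-4\Lambda})\ge2^{-\Lambda-1}$. This exceeds the probability, at most $2^{-N/2}$, that every index is omitted. ∎

**THEOREM 2.** *If $d$ is set-valid on $V\subset G$, then there are a set $F\subset V$ with $|F|=O(L^{519})$ and an odd function $\pi$ of size $O(L^{76})$ such that $\pi\le d$ on $V\setminus F$.*

*Proof.* Take a maximal family of multisets from $V$, with pairwise disjoint supports, each having at most $w$ terms, sum zero and negative cost.

Suppose it has at least $N$ members. Write $N$ of them as sequences of length $w$, padded with blank terms of value zero and cost zero, and apply Lemma 6. For each $k$, the nonblank terms among the $g_{i,k+s_i}$, $i\in I$, form a *set* with sum zero, because the supports are disjoint. The costs of these $w$ sets add up to the total cost of the multisets in $I$, which is negative. This contradicts set-validity.

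So the union $F$ of the supports has fewer than $wN=O(L^{519})$ elements. By maximality $d$ is $w$-valid on $V\setminus F$, and Theorem 1 applies. ∎

### B. The Pricing Theorems

We first treat Gomory's group problem with bounds on the variables:

$$\min\sum_jf_j(x_j),\qquad\sum_jx_jg_j=g_0\ \text{ in }G,\qquad x_j\in I_j. \tag{13}$$

Here $f_j$ and $I_j$ are as in (1). When $G$ is the group of a basis, its characters are the fractional rows described in Section 3E of [8].

**THEOREM 3.** *Let $y$ be optimal in* (13). *There are an odd function $\pi$ of size $O(L^{76})$ and a set of $O(L^{519})$ group elements such that $y_j$ minimizes $f_j(x)-\pi(g_j)x$ over $I_j$ whenever $g_j$ is outside this set.*

*Proof.* A *move* replaces one $y_j$ by $y_j\pm1\in I_j$. Its element is $\pm g_j$ and its cost is $f_j(y_j\pm1)-f_j(y_j)$. Let $V$ be the set of elements of moves, and let $d(h)$ be the least cost of a move with element $h$.

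Given a set $P\subset V$ with sum zero, choose a cheapest move for each member. If both moves of one variable are chosen, discard them. Their elements cancel, and by convexity their total cost is nonnegative. The remaining moves take $y$ to a feasible solution, so their total cost is nonnegative too. Thus $d$ is set-valid.

Take $F$ and $\pi$ from Theorem 2. If neither $g_j$ nor $-g_j$ lies in $F$, then a move of $y_j$ by $\pm1$ costs at least $\pi(\pm g_j)=\pm\pi(g_j)$. So $y_j$ is a local, and hence global, minimizer of the convex function $f_j(x)-\pi(g_j)x$. ∎

For the integer program itself the exceptions can be removed.

**THEOREM 4.** *There is an absolute constant $c_0$ such that every optimal solution of* (1) *is priced, in the sense of* (2), *by a function of the form* (3).

*Proof.* Put $q=\Delta(2\Delta+1)^m+1$, and let $G$ be cyclic of order $D=q^m$. Then $L=O(m^2\log_22\Delta)$. Map $\mathbb Z^m$ to $G$ by

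$$v\mapsto\bar v=v_1+qv_2+\dots+q^{m-1}v_m.$$

No nonzero vector with all entries less than $q$ in absolute value is sent to zero. Therefore the map is injective on the box $[-\Delta,\Delta]^m$. Moreover, if a set of distinct vectors in the box has sum zero in $G$, it has sum zero in $\mathbb Z^m$.

Define moves, $V$ and $d$ as in the last proof, with $g_j=\bar a_j$. By what was just said, the same argument shows that $d$ is set-valid. Take $F$ and $\pi$ from Theorem 2, and put $d=+\infty$ outside $V$.

We have $\pi(0)=0\le d(0)$. Let $h\in F$ be nonzero. Then $h\ne-h$, so set-validity gives $-d(-h)\le d(h)$. Give $\pi(h)$ a finite value between these two numbers, and give $\pi(-h)$ the opposite value. Since $G$ has an injective character, the indicator of a single element has size $O(1)$. After these changes $\pi$ is odd, has size $O(L^{519})$, and is at most $d$ everywhere.

As in Theorem 3, the function $a\mapsto\pi(\bar a)$ now satisfies (2) for every $j$. Each character of $G$ has the form $\chi(\bar a)\equiv\mu\cdot a\pmod1$, with $\mu\in[0,1)^m$ and $D\mu$ integer. So this function has the form (3). ∎

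**COROLLARY.** *Let $y$ be optimal in* (1) *for a linear objective $c\cdot x$. There is an integer matrix $W$ with at most $c_0(m\log_22\Delta)^{c_0}+1$ rows and entries*

$$W_{kj}=\lfloor\mu_k\cdot a_j+\alpha_k\rfloor,\qquad|W_{kj}|\le m\Delta+1,$$

*such that $y$ is optimal in the linear program*

$$\min c\cdot x,\qquad Ax=b,\qquad Wx=Wy,\qquad x_j\in\operatorname{conv}I_j. \tag{14}$$

*If all variables are zero-one and $y$ is the only optimum of* (1), *then $W$ can be chosen so that $y$ is the only optimum of* (14).

*Proof.* Use the $\mu_k$ and $\alpha_k$ of Theorem 4, with $\alpha_k\in[0,1)$, and add the row of ones given by $\mu=0$, $\alpha=1$. The vector $(\pi(a_j))_j$ is a linear combination of the rows of $A$ and $W$. So every feasible $x$ of (14) satisfies

$$c\cdot(x-y)=\sum_j\big(c_j-\pi(a_j)\big)(x_j-y_j).$$

Each term is nonnegative by (2).

For the last assertion, apply this to the costs $c_j+\varepsilon(2y_j-1)$, for which $y$ remains optimal in (1) when $\varepsilon>0$ is small. This gives $c\cdot(x-y)\ge\varepsilon\sum_j|x_j-y_j|$. ∎

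### C. A Lower Bound

**THEOREM 5.** *For all $m$ and $\Delta$ there is a program* (1) *with a linear objective whose optimum is not priced by any linear combination of fewer than $m\lfloor\log_2\Delta\rfloor-1$ functions $\{\mu\cdot a+\alpha\}$.*

*Proof.* Take as columns the vectors $2^ie_k$, for $0\le i\le\lfloor\log_2\Delta\rfloor$ and $1\le k\le m$. Let $b=0$ and $I_j=\{-1,0,1\}$. The only feasible solution is $y=0$, and (2) requires $\pi(a_j)=c_j$ for every $j$.

We may assume $\mu\in[0,1)^m$ and $\alpha\in[0,1)$. There are then only finitely many vectors $(\lfloor\mu\cdot a_j+\alpha\rfloor)_j$. So the price vectors obtainable with $K$ terms lie in a finite union of subspaces of dimension at most $K+m+1$. If $K+m+1<n=m(1+\lfloor\log_2\Delta\rfloor)$, some cost vector lies outside this union. ∎

### D. Conclusion

For $\Delta\ge2$, Theorems 4 and 5 determine up to a polynomial how many fractional rows are needed to price an integer optimum. The exponent obtained here is very large, and we have not tried to reduce it. We do not know whether a number of terms nearly linear in $m\log2\Delta$ is enough, or whether the shifts $\alpha_k$ are needed.

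The equations $Wx=Wy$ need not hold at other integer solutions. They are branching decisions rather than valid cuts, so (14) explains the solution $y$ without proving that it is optimal in (1). The construction also starts from $y$, and it does not give a faster algorithm. Whether useful rows of this kind can be found before the optimum is known is left open, as is the mixed-integer case.

## APPENDIX

### An Example with One Equation

Let $k\ge2$. For $i=0,\dots,k-1$, take two zero-one variables, each with coefficient $k^2+i$ and cost $i$. Let $y$ select one variable from each pair, and let $b$ be its total weight.

Any other solution differs from $y$ by some $z_i\in\{-1,0,1\}$ in the $i$th pair, with

$$k^2\sum_iz_i+\sum_ii\,z_i=0.$$

The second sum is less than $k^2$ in absolute value, so both sums vanish. All solutions therefore have the same cost, and $y$ is optimal.

Since one variable of each pair is at each bound, (2) requires $\pi(k^2+i)=i$ for all $i$. A linear price $\pi(a)=\lambda a$ achieves this for at most one $i$. It fails on at least $k-1$ variables, which is about $\sqrt\Delta$. The single fractional row

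$$\pi(a)=k^2\{a/k^2\}$$

prices all of them.
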